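# On the Set Covering Polytope: Facets Whose Chvátal Rank Is Exponential in the Number of Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Ng showed that the facets of the set covering polytope with coefficients in $\{0,1,2\}$ have Chvátal rank at most one. We determine, up to factors polynomial in the number of rows, how large the coefficients and the rank can be in general. Consider 0-1 matrices with at most $m$ rows and $n$ columns, and write each facet with coprime integer coefficients. Within such factors, the largest Chvátal rank and the logarithm of the largest right-hand side both equal $\min\{n,\gamma^m\}$, where $\gamma=3/2^{2/3}=1.8898\ldots$ Thus the rank can be exponential in the number of rows, and the correct base is $\gamma$ rather than 2. Both lower bounds are attained by one facet whose coefficients lie between one quarter and three quarters of its right-hand side. This fraction of one quarter is sharp: if all positive coefficients exceed a quarter of the right-hand side, then the right-hand side divides 6.

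## 1. Introduction

Let $A=(a_{ij})$ be an $m\times n$ 0-1 matrix without zero rows or columns. We study the set covering problem

$$\text{(SC)}\qquad \min\{cx \mid Ax\ge 1,\ x\in\{0,1\}^n\}$$

through its relaxations

$$P^*(A):=\{x\in\mathbb R^n\mid Ax\ge1,\ x\ge0\},\qquad P(A):=P^*(A)\cap[0,1]^n,$$

and their integer hulls $P_I^*(A)$ and $P_I(A)$.

The rows and columns are indexed by $M$ and $N$. We put $N^i:=\{j\mid a_{ij}=1\}$ and $M_j:=\{i\mid a_{ij}=1\}$. A set $C\subseteq N$ *covers* $S\subseteq M$ if $S\subseteq\bigcup_{j\in C}M_j$, and is a *cover* if it covers $M$. We write $y(C)$ for $\sum_{j\in C}y_j$ and $e_j$ for the $j$th unit vector. Logarithms are to base 2 unless another base is shown.

An inequality $\alpha x\ge k$ is a *primitive facet* if it defines a facet of $P_I^*(A)$, $k\ge1$, and $\alpha_1,\dots,\alpha_n,k$ are integers with no common divisor greater than 1.

An integer inequality $\pi x\ge\pi_0$ is a *cut* for a polyhedron $Q$ if $\pi x\ge\beta$ holds on $Q$ for some $\beta>\pi_0-1$. The points of $Q$ that satisfy all cuts form its *elementary closure* $Q^{(1)}$ (Chvátal [5]). Iterating gives $Q^{(r)}$, with $Q^{(0)}=Q$. The *rank* of a valid inequality is the least $r$ such that it holds on $Q^{(r)}$. The rank of $Q$ is the least $r$ such that $Q^{(r)}$ is the integer hull. A rank with respect to $P(A)$ is at most the corresponding rank with respect to $P^*(A)$.

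The following facts are known.

1. *The primitive facets correspond to the vertices $y=\alpha/k$ of the blocker*
$$B(A):=\{y\ge0\mid y(C)\ge1\text{ for every cover }C\}$$
(Fulkerson [10]). Here $k$ is the least common denominator of $y$, and $0\le\alpha_j\le k$. Since $P_I(A)=P_I^*(A)\cap[0,1]^n$, the primitive facets and the bounds $0\le x\le1$ describe $P_I(A)$.

2. *Valid inequalities with coefficients and right-hand side in $\{0,1,2\}$ have rank at most one, and this fails for every larger right-hand side* (Balas and Ng [2]). Balas and Ng characterize the facets in this class through odd cycles in a graph of 2-covers. Sánchez-García, Sobrón and Vitoriano [13] treat right-hand side 3.

3. *The largest rank of a polytope in $[0,1]^n$ is $\Theta(n^2)$.* The lower bound is due to Rothvoß and Sanità [12]. The upper bound is due to Del Pia [8], improving on Eisenbrand and Schulz [9]. Lower bounds for combinatorial relaxations go back to Chvátal, Cook and Hartmann [6]. Facet coefficients of 0-1 polytopes can be as large as $n^{(1/2-o(1))n}$ (Alon and Vu [1]).

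4. *Large facet coefficients force large rank* (Benchetrit, Fiorini, Huynh and Weltge [3]). These authors also construct a facet with right-hand side $2^{\Omega(n)}$ and deduce a rank of $\Omega(n/\log n)$. Written as a set covering problem, their example has $n^{\Theta(1)}$ rows.

The bounds in 3 and 4 are in terms of the number of columns. Many applications of (SC) have few rows and a great many columns, so it is natural to ask how far a facet can depart from the class of Balas and Ng when only $m$ is restricted. If no column is repeated, then $n<2^m$. Hadamard's inequality then gives $\log k=O(2^m\log m)$, and statement 3 gives rank $O(4^m)$. We know of no earlier lower bound on the rank that is superpolynomial in $m$.

In this paper we determine both quantities up to polynomial factors in $m$. Throughout, $\gamma:=3/2^{2/3}$.

**Theorem 1.1.** *There is an absolute constant $c_0>0$ such that the following holds for all $m,n\ge3$, with $\mu:=\min\{n,\gamma^m\}$.*

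*(i) If $A$ has at most $m$ rows and at most $n$ columns, then every primitive facet has $\log k\le 3m\mu$, and $P(A)$ and $P^*(A)$ have rank at most $8m^2\mu$.*

*(ii) Some such $A$ has a primitive facet $\alpha x\ge k$ that also defines a facet of $P_I(A)$, satisfies $k/4\le\alpha_j\le3k/4$ for all $j$, and is such that both $\log k$ and its rank with respect to $P(A)$ are at least $c_0\mu/m^{10}$.*

The theorem is an asymptotic statement. Our constant $c_0$ is very small, and we have not optimized the powers of $m$.

Section 2 bounds the coefficients, by applying the odd cycle argument of [2] to the sets of more than $m/3$ rows. Section 3 shows that the rank of a facet is essentially the number of digits of its right-hand side. Section 4 prepares two combinatorial tools, and Section 5 constructs the facet of part (ii).

**Example 1.1.** Let $A$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. Then $x_1+x_2+x_3\ge2$ is a primitive facet and defines a facet of $P_I(A)$. It cuts off $(\frac12,\frac12,\frac12)\in P(A)$ and has rank one. ∎

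## 2. The Size of the Facet Coefficients

We first identify a range of coefficients in which the facets remain close to those of [2]. The statement is similar to the description of sets of notch 3 in [3, Theorem 12].

**Theorem 2.1.** *Let $\alpha x\ge k$ be a primitive facet. If every positive $\alpha_j$ exceeds $k/3$, then $k\le2$. If every positive $\alpha_j$ exceeds $k/4$, then $k$ divides 6.*

*Proof.* The vertex $y=\alpha/k$ is the only solution of the equations $y_j=0$ and $y(C)=1$ that it satisfies.

In the first case, a cover with $y(C)=1$ has at most two positive entries. Replacing every fractional entry of $y$ by $\frac12$ therefore preserves all the equations, and so does not change $y$.

In the second case, the positive entries of such a cover are of one of four kinds: a single 1; two entries $\frac12$; two entries on opposite sides of $\frac12$; or three entries below $\frac12$. Replace the entries in $(0,\frac12)$ by $\frac13$ and those in $(\frac12,1)$ by $\frac23$. Again all the equations are preserved, so $6y$ is integral. ∎

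**Example 2.1.** Let $\alpha=(2,2,2,2,3,3,3)$, and let the rows of $A$ be the complements of the maximal sets $C$ with $\alpha(C)<6$. The triples among the first four columns and the pairs among the last three are covers of weight 6, and their incidence vectors span $\mathbb R^7$. Thus $k=6$ occurs in Theorem 2.1. ∎

For the general bound we need a well-known form of the odd cycle argument.

**Lemma 2.2.** *Let $G$ be a nonsingular matrix in which every row has at most two nonzero entries, each equal to $\pm1$. Then all entries of $G^{-1}$ belong to $\{0,\pm\frac12,\pm1\}$.*

*Proof.* Column $h$ of $G^{-1}$, say $v$, spans the solution space of the homogeneous system formed by the rows other than $h$. Each of these equations has the form $v_i=\pm v_j$ or $v_i=0$, so the vector $\sigma$ of signs of $v$ is also a solution. Hence $v=\lambda\sigma$ with $\lambda>0$. Row $h$ gives $\lambda(G\sigma)_h=1$, where $(G\sigma)_h$ must be 1 or 2. ∎

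The next proof passes to set functions on $M$ and eliminates most of the variables. A related elimination, based on the size of the coefficients, is used in [3, Lemma 9].

**Theorem 2.3.** *If $m\ge3$, every primitive facet satisfies*

$$k\le m^{n/2}\qquad\text{and}\qquad k\le2\,(m2^{m+2})^{\gamma^m}.$$

*Proof.* Let $y=\alpha/k$. The polyhedron $B(A)$ is defined by nonnegativity and the minimal covers, and a minimal cover has at most $m$ columns. Cramer's rule and Hadamard's inequality give the first bound.

For the second, let $F$ be the polyhedron of all real functions $f$ on the nonempty subsets of $M$ such that

$$
\begin{aligned}
&f(S)\ge0 &&\text{for all } S,\\
&f(T)-f(S)\ge0 &&\text{for all } S\subsetneq T,\\
&f(S_1)+\dots+f(S_r)\ge1 &&\text{for every partition } S_1,\dots,S_r \text{ of } M.
\end{aligned}\tag{2.1}
$$

Put $\phi(f):=(f(M_j))_{j\in N}$. Given a cover, assign each row to one of its columns that covers it. This produces a partition of $M$, and (2.1) then shows that $\phi(F)\subseteq B(A)$.

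The function $f_y(S):=\min\{y(C)\mid C\text{ covers }S\}$ belongs to $F$ and satisfies $\phi(f_y)\le y$. Since $y$ is a vertex of $B(A)$, equality holds. Thus $\{f\in F\mid\phi(f)=y\}$ is a nonempty face of the pointed polyhedron $F$, and it contains a vertex $f$ of $F$. It suffices to bound the common denominator of $f$.

Call $S$ *large* if $|S|>m/3$, and *small* otherwise. Let $L$ and $s$ be the numbers of large and of nonempty small sets. Then $L\le2^m-1$ and

$$s\le\sum_{i=0}^m\binom mi2^{m/3-i}=\gamma^m.$$

A partition has at most two large parts. Hence every constraint in (2.1) involves at most two large sets, with coefficients $\pm1$. Its coefficients on the small sets have absolute sum at most $m$.

Let $u$ and $v$ be the restrictions of $f$ to the large and the small sets. The constraints tight at $f$ have full column rank. We can therefore choose $L$ of them that are independent on the large sets, and complete them by $s$ more to a nonsingular integer system

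$$G_1u+H_1v=b_1,\qquad G_2u+H_2v=b_2.$$

By Lemma 2.2, the matrix $2G_1^{-1}$ is integral, and the entries of $G_1^{-1}$ have absolute value at most 1. Eliminating $u$ gives

$$Zv=2b_2-2G_2G_1^{-1}b_1,\qquad Z:=2H_2-2G_2G_1^{-1}H_1 .$$

This is a nonsingular integer system of order $s$. Each row of $Z$ has absolute sum at most $2m+4Lm\le m2^{m+2}$, so $D:=|\det Z|\le(m2^{m+2})^s$. The vector $Dv$ is integral, and so is $2Du=2G_1^{-1}(Db_1-H_1Dv)$. Hence $k$ divides $2D$. ∎

## 3. Facet Coefficients and Chvátal's Procedure

Part (i) below extends the rank-one theorem of [2] by the averaging argument of [3, Theorem 1]. Part (ii) adapts the bit scaling of Eisenbrand and Schulz [9], with an induction on the rows that removes the dependence on $n$.

**Theorem 3.1.** *Let $\alpha$ be a nonnegative integer vector with entries less than $2^\ell$, and let $k\ge1$ be an integer such that $\alpha(C)\ge k$ for every cover $C$. Then the rank of $\alpha x\ge k$ with respect to $P^*(A)$ is*

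*(i) at most $k-1$;*

*(ii) at most $2m(m+\ell)$.*

*Proof.* We use the following observation twice. If $(\alpha-e_j)x\ge b$ holds on some closure for all $j\in N^i$, with $b$ an integer, then averaging and using row $i$ gives $\alpha x\ge b+1/|N^i|$. Hence

$$\alpha x\ge b+1\ \text{ holds on the next closure.}\tag{3.1}$$

(i) The columns with $\alpha_j=0$ do not form a cover, so there is a row $i$ with $\alpha_j\ge1$ for all $j\in N^i$. This settles $k=1$. For $k\ge2$, the inequalities $(\alpha-e_j)x\ge k-1$, $j\in N^i$, hold for all covers. By induction they have rank at most $k-2$, and (3.1) applies.

(ii) For $S\subseteq M$, let $\tau_S(\alpha):=\min\{\alpha(C)\mid C\text{ covers }S\}$. We show by induction on $\ell+|S|$ that $\alpha x\ge\tau_S(\alpha)$ has rank at most $2m(\ell+|S|)$. If $\ell=0$ or $S=\emptyset$, the inequality follows from $x\ge0$. Otherwise put $\tau:=\tau_S(\alpha)$, and let $Q$ be the closure of order $2m(\ell+|S|-1)$.

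Let $\alpha':=\lfloor\alpha/2\rfloor$. The minimum $\tau_S(\alpha')$ is attained by a set of at most $m$ columns, so $\tau\le2\tau_S(\alpha')+m$. By induction,

$$\alpha x\ge2\alpha'x\ge\tau-m\quad\text{on }Q.\tag{3.2}$$

Fix $i\in S$. For $j\in N^i$, let $\alpha^j:=\alpha-\alpha_je_j$. The set $S\setminus M_j$ is smaller than $S$, and $\tau_{S\setminus M_j}(\alpha^j)\ge\tau-\alpha_j$. By induction,

$$\alpha^jx\ge\tau-\alpha_j\quad\text{on }Q.\tag{3.3}$$

If $\alpha_j=0$ for some $j\in N^i$, we are done. Assume therefore that $\alpha_j\ge1$ for all $j\in N^i$.

Suppose that $\alpha x\ge b$ holds on $Q$ or on a later closure, where $b\le\tau-1$ is an integer. Combining it with (3.3), with weights $1-1/\alpha_j$ and $1/\alpha_j$, gives

$$(\alpha-e_j)x\ge b-1+1/\alpha_j .$$

One round yields $(\alpha-e_j)x\ge b$ for all $j\in N^i$, and by (3.1) a second round yields $\alpha x\ge b+1$. Starting from (3.2), at most $2m$ rounds lead to $\alpha x\ge\tau$. ∎

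In particular, the facets of Theorem 2.1 have rank at most 5.

The next theorem is a version of [3, Proposition 6] for a single facet. We give a direct proof, which follows a point toward the center of the facet as in [12].

**Theorem 3.2.** *Let $P_I(A)$ be full dimensional, and let $\alpha x\ge k$ be a primitive facet that defines a facet of $P_I(A)$. Its rank with respect to $P(A)$ is at least $\lfloor\log_{n+1}k\rfloor$.*

*Proof.* We may assume $k\ge n+1$. Choose linearly independent 0-1 points $x^1,\dots,x^n$ on the facet, and let $\bar x$ be their average. Put $\varepsilon_r:=(n+1)^{-r-1}$. Every point $(1-\varepsilon_r)\bar x$ violates the inequality, so it suffices to show that

$$(1-\varepsilon_r)\bar x\in P(A)^{(r)}\quad\text{whenever }\varepsilon_rk\ge1 .$$

The only vector whose product with each $x^h$ is 1 is $\alpha/k$, and this is not a row of $A$ because $k>1$. Hence every entry of $A\bar x$ is at least $1+1/n$. This proves the case $r=0$.

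Let $r\ge1$. By induction and convexity, $(1-\varepsilon_r)\bar x\in P(A)^{(r-1)}$. Suppose that this point violates a cut $\pi x\ge\pi_0$ for $P(A)^{(r-1)}$. Then

$$\pi\bar x\ge\pi_0>(1-\varepsilon_r)\pi\bar x,\qquad(1-\varepsilon_{r-1})\pi\bar x>\pi_0-1 .$$

Since $\varepsilon_{r-1}-\varepsilon_r=n\varepsilon_r$, it follows that $0<n\varepsilon_r\pi\bar x<1$. Consequently

$$\sum_{h=1}^n(\pi x^h-\pi_0)=n(\pi\bar x-\pi_0)<n\varepsilon_r\pi\bar x<1 .$$

The summands are nonnegative integers, so all of them vanish. Thus $\pi_0=\pi\bar x>0$ and $\pi/\pi_0=\alpha/k$. By primitivity, $k$ divides $\pi_0$. Then $n\varepsilon_r\pi\bar x\ge n\varepsilon_rk\ge1$, a contradiction. ∎

## 4. Ordered Partitions and Routes

By Theorem 3.2, it remains to build a facet with a huge right-hand side on few rows. We shall string together many small systems of 3-covers, each of which multiplies a difference of two coefficients by 4. The first lemma keeps these systems from interfering with one another. The second allows us to connect them.

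Let $M_0$ be a set of $3t$ elements. A *tripartition* is an ordered partition of $M_0$ into three sets of size $t$.

**Lemma 4.1.** *For every positive integer $q\le\binom{3t}{t}/48$ there are tripartitions $(U_i,V_i,W_i)$, $i=1,\dots,q$, with the $U_i$ distinct, such that*

$$U_i\cup V_j\cup W_h=M_0\quad\text{implies}\quad i=j=h\ \text{ or }\ h<\max\{i,j\}.\tag{4.1}$$

The proof uses the hashing of Coppersmith and Winograd [7]; see also Kleinberg [11]. Their construction excludes the second alternative in (4.1), but loses a factor $2^{O(\sqrt t)}$ by using progression-free sets. Allowing that alternative avoids the loss, in the spirit of the border sum-free sets of [4].

*Proof.* Put $D:=\binom{2t}{t}$ and choose a prime $p$ with $6D\le p\le12D$. Choose $a$, $b$ and $\xi_e$, $e\in M_0$, independently and uniformly in $\mathbb F_p$. Define

$$H_1(U):=a+\xi(U),\qquad H_2(V):=b+\xi(V),\qquad H_3(W):=\tfrac12\bigl(a+b+\xi(M_0\setminus W)\bigr),$$

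and read these values as integers in $\{0,\dots,p-1\}$. Every tripartition satisfies

$$H_1(U)+H_2(V)\equiv2H_3(W)\pmod p.\tag{4.2}$$

Call a tripartition *flat* if its three values are equal and less than $p/2$, and call the common value its *height*. Call a flat tripartition *isolated* if no other flat tripartition agrees with it in one of the three positions.

A given tripartition $(U,V,W)$ is flat with probability $(p+1)/(2p^2)\ge1/(2p)$. Conditioned on this event, $\xi$ is still uniform. Let $(U',V',W')$ be another tripartition that agrees with it in one position. If $U'=U$, it can be flat only if $\xi(V')=\xi(V)$, where $V'\ne V$. In the other two cases it can be flat only if $\xi(U')=\xi(U)$, where $U'\ne U$. Each such event has conditional probability $1/p$, and there are fewer than $3D\le p/2$ such tripartitions. The expected number of isolated flat tripartitions is therefore at least

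$$\binom{3t}{t}D\cdot\frac1{2p}\cdot\frac12\ \ge\ \frac1{48}\binom{3t}{t}.$$

Fix an outcome with at least $q$ of them, and list $q$ of them in order of nondecreasing height $\eta_i$. The $U_i$ are distinct by isolation.

If $U_i\cup V_j\cup W_h=M_0$, then $(U_i,V_j,W_h)$ is a tripartition. Since all heights are less than $p/2$, (4.2) gives $\eta_i+\eta_j=2\eta_h$ as integers. If $\eta_i=\eta_j$, this tripartition is flat, and isolation gives $i=j=h$. Otherwise $\eta_h<\max\{\eta_i,\eta_j\}$, whence $h<\max\{i,j\}$. ∎

The *Johnson graph* has the $t$-subsets of $M_0$ as vertices, two being adjacent if they share $t-1$ elements. It is vertex transitive, with degree $2t^2$ and diameter $t$. Two walks are *close* if some vertex of one is equal or adjacent to some vertex of the other.

**Lemma 4.2.** *Consider a list of pairs of distinct vertices of the Johnson graph, in which each vertex occurs at most four times. The pairs can be joined by walks of length at most $2t$, and the walks can be colored with $432t^4$ colors, so that close walks belonging to different entries of the list have different colors.*

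*Proof.* We route through random midpoints, following Valiant and Brebner [14]. Independently for each pair, choose a uniformly random vertex and join it to both ends by uniformly random shortest paths.

Let $\rho(S,R)$ be the probability that a uniformly random shortest path from $S$ to a uniformly random vertex contains $R$. Then $\sum_R\rho(S,R)\le t+1$ for every $S$. By vertex transitivity, $\sum_S\rho(S,R)$ does not depend on $R$, so it is also at most $t+1$.

The number of walks through $R$ is thus a sum of independent indicators with mean at most $\nu:=4(t+1)$. It reaches $6\nu$ with probability at most

$$\frac{\nu^{6\nu}}{(6\nu)!}\le(e/6)^{6\nu}\le2^{-24(t+1)}.$$

There are at most $2^{3t}$ vertices. Hence for some outcome every vertex lies on at most $6\nu\le48t$ walks. A walk is then close to at most $(2t+1)(2t^2+1)\cdot48t\le432t^4$ walks, itself included, and a greedy coloring succeeds. ∎

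## 5. Generating a Facet of High Rank

**Theorem 5.1.** *Let $t$ and $q$ be positive integers with $2\le q\le\binom{3t}{t}/48$. There is a matrix $A$ with at most $3t+8\log t+10^4$ rows and at most $40tq$ columns such that $P_I(A)$ is full dimensional and has a facet defined by a primitive facet $\alpha x\ge k$ with*

$$k\ge4^q,\qquad k/4\le\alpha_j\le3k/4\quad\text{for all }j\in N.$$

*Proof.* We define the matrix, exhibit a point on a certain face of its blocker, and then take a vertex of that face.

*Step 1: the routes.* Take tripartitions as in Lemma 4.1. Among the columns there will be $u_{i,1},\dots,u_{i,8}$ for each $i\le q$. For each $i<q$ we introduce two *routes*, one from $u_{i,4}$ to $u_{i+1,1}$ and one from $u_{i,8}$ to $u_{i+1,2}$. No column is an end of two routes.

By Lemma 4.2, we can assign to each such route $\omega$ a color and a walk

$$U_i=S_{\omega,0},\ S_{\omega,1},\ \dots,\ S_{\omega,|\omega|}=U_{i+1},\qquad 1\le|\omega|\le2t,$$

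so that distinct routes with close walks have different colors.

Let $d:=\lceil\log(432t^4)\rceil$, and let $M_1$ be a new set of $2d$ rows. Represent the colors by distinct $d$-subsets of $M_1$, and let $E_\omega$ be the subset that represents the color of $\omega$.

*Step 2: the matrix.* The row set is the disjoint union of $M_0$, $M_1$ and a set $M_2$ defined below. The table lists the columns, assigns a *type* to each, and shows the rows of $M_0$ and $M_1$ that it covers.

| Column | Type | Rows in $M_0$ | Rows in $M_1$ |
|---|---|---|---|
| $u_{i,a}$, $1\le a\le8$ | $u_a$ | $U_i$ | $E_\omega$ if it is an end of $\omega$; otherwise none |
| $v_{i,b}$, $1\le b\le8$ | $v_b$ | $V_i$ | all |
| $w_{i,s}$, $2\le s\le16$ | $w_s$ | $W_i$ | none |
| $p_{\omega,r}$, $0<r<\lvert\omega\rvert$ | node | $S_{\omega,r}$ | $E_\omega$ |
| $l_{\omega,r}$, $1\le r\le\lvert\omega\rvert$ | link | $M_0\setminus(S_{\omega,r-1}\cap S_{\omega,r})$ | $M_1\setminus E_\omega$ |
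| $o$ | $o$ | none | none |
| $z_r$, $0\le r\le4$ | $z_r$ | all | all |

We also write $p_{\omega,0}$ and $p_{\omega,|\omega|}$ for the two end columns of $\omega$. They keep their types $u_a$.

There are 39 types. The following sets of types are called *admissible*:

(a) $\{u_a,v_b,w_{a+b}\}$, where $|a-b|\le2$;

(b) $\{\theta,\text{link},o\}$, where $\theta$ is the type node or one of $u_1,\dots,u_8$;

(c) $\{z_0,\theta\}$, where $\theta\ne z_0$.

The set $M_2$ has one row for each nonempty set $\Theta$ of at most three types that contains no admissible set. This row is covered by exactly those columns whose type is not in $\Theta$. It follows that

> (5.1) a nonempty set of columns covers $M_2$ if and only if it has at least four types or its types include an admissible set.

We have $|M_2|\le39+\binom{39}2+\binom{39}3=9919$ and $|M_1|\le8\log t+20$. The number of columns is at most $31q+2(q-1)(4t-1)+6\le40tq$. These are the sizes claimed.

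By the table and (5.1), the following sets are covers:

$$
\begin{aligned}
&\{u_{i,a},v_{i,b},w_{i,a+b}\}, &&|a-b|\le2; &&(5.2)\\
&\{p_{\omega,r-1},l_{\omega,r},o\}\ \text{ and }\ \{p_{\omega,r},l_{\omega,r},o\}, &&1\le r\le|\omega|; &&(5.3)\\
&\{z_1,z_2,z_3,z_4\}\ \text{ and }\ \{z_0,z_r\}, &&1\le r\le4. &&(5.4)
\end{aligned}
$$

Let $\Phi$ be the face of $B(A)$ on which all these covers have weight exactly 1. Every column occurs in one of them, so $\Phi$ is bounded.

*Step 3: a point of $\Phi$.* Define

$$g(u_{i,a}):=a4^i,\qquad g(v_{i,b}):=b4^i,\qquad g(w_{i,s}):=-s4^i,\qquad g(o):=0 .$$

The two ends of a route $\omega$ receive the same value, say $g_\omega$. Put $g(p_{\omega,r}):=g_\omega$ and $g(l_{\omega,r}):=-g_\omega$. Then $|g|\le16\cdot4^q$. Let

$$\bar y(z_0):=\tfrac34,\qquad\bar y(z_r):=\tfrac14\ \ (r\ge1),\qquad\bar y(j):=\frac13+\frac{g(j)}{192\cdot4^q}\ \text{ for all other columns } j.$$

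All entries of $\bar y$ are at least $\frac14$, and the covers (5.2)–(5.4) have weight 1. We must show that every cover $C$ has $\bar y(C)\ge1$.

This is clear if $|C|\ge4$. Otherwise, by (5.1), the types of $C$ include an admissible set. In case (c), $\bar y(C)\ge\frac34+\frac14$. In cases (a) and (b), $C$ has exactly three columns, and we need $g(C)\ge0$.

In case (a), $C=\{u_{i,a},v_{j,b},w_{h,a+b}\}$ with $U_i\cup V_j\cup W_h=M_0$. If $i=j=h$, then $g(C)=0$. Otherwise (4.1) gives

$$g(C)\ge4^h\bigl(4\min\{a,b\}-a-b\bigr)\ge0,$$

because $a+b\le2\min\{a,b\}+2$.

In case (b), $C=\{j,l_{\omega,r},o\}$, where $j$ has type node or $u_a$. Column $j$ must cover $E_\omega$, so it is a node or an end of a route $\omega'$ with the same color as $\omega$. It must also cover $S_{\omega,r-1}\cap S_{\omega,r}$. Its rows in $M_0$ therefore form a vertex of the walk of $\omega'$ that is equal or adjacent to $S_{\omega,r}$. The two walks are close and have the same color, so $\omega'=\omega$ and $g(C)=0$.

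Thus $\bar y\in\Phi$.

*Step 4: the facet.* Since $\bar y(u_{1,2})>\bar y(u_{1,1})$ and $\Phi$ is a polytope, some vertex $y$ of $\Phi$ has $y(u_{1,2})>y(u_{1,1})$. This $y$ is a vertex of $B(A)$. Let $\alpha x\ge k$ be the corresponding primitive facet.

The equations for (5.4) force $y(z_0)=\frac34$. Since $\{z_0,j\}$ is a cover for every $j\ne z_0$, all entries of $y$ are at least $\frac14$. Every column lies in a cover of weight 1 together with another column, so all entries are at most $\frac34$.

As $y>0$, the covers of weight 1 have incidence vectors that span the whole space. The all-ones vector belongs to $P_I(A)$ and has weight greater than 1. Hence $P_I(A)$ is full dimensional, and $\alpha x\ge k$ defines one of its facets.

It remains to bound $k$. Fix $i$, and put

$$\Delta_a:=y(u_{i,a+1})-y(u_{i,a}),\qquad\Delta'_a:=y(v_{i,a+1})-y(v_{i,a}),\qquad1\le a\le7 .$$

The covers (5.2) with index pairs $(a+1,a)$ and $(a,a+1)$ share their $w$-column, so $\Delta_a=\Delta'_a$. Likewise, the pairs $(a+1,a+1)$ and $(a,a+2)$ give $\Delta_a=\Delta'_{a+1}$ for $a\le6$. Therefore all the $\Delta_a$ have a common value $\delta_i$.

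By (5.3), $y$ has the same value at both ends of each route. Hence

$$\delta_{i+1}=y(u_{i+1,2})-y(u_{i+1,1})=y(u_{i,8})-y(u_{i,4})=4\delta_i .$$

It follows that $4^q\delta_1=y(u_{q,8})-y(u_{q,4})\le1$. But $\delta_1$ is a positive multiple of $1/k$, so $k\ge4^q$. ∎

**Corollary 5.2.** *The facet of Theorem 5.1 has rank at least $\lfloor q/(2t)\rfloor$ with respect to $P(A)$. In particular, for infinitely many $n$ there is a matrix with $n$ columns and $O(\log n)$ rows for which $P(A)$ has rank $\Omega(n/\log^2n)$.*

*Proof.* The number of columns satisfies $n+1\le40tq+1\le t2^{3t}+1\le2^{4t}$, so Theorem 3.2 gives the first statement. For the second, take $q=\lfloor\binom{3t}{t}/48\rfloor$. Then $q\le n\le40tq$ and $t=\Theta(\log n)$. ∎

*Proof of Theorem 1.1.* (i) By repeating rows, we may assume that $A$ has exactly $m$ rows. Theorem 2.3 gives

$$\log k\le\min\bigl\{\tfrac n2\log m,\ 1+(m+2+\log m)\gamma^m\bigr\}\le3m\mu .$$

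Since $\alpha_j\le k$, Theorem 3.1(ii) bounds the rank of every primitive facet by $2m(m+1+3m\mu)\le8m^2\mu$. By statement 1 of the Introduction, this also bounds the ranks of $P^*(A)$ and $P(A)$.

(ii) Put $t:=\lfloor(m-8\log m-10^4)/3\rfloor$. If $t<1$, then $m$ and $\mu$ are bounded by absolute constants, and Example 1.1 suffices when $c_0$ is small enough.

Let $t\ge1$. The largest term in the binomial expansion of $(\frac13+\frac23)^{3t}$ is at least $1/(3t+1)$, which gives $\binom{3t}{t}\ge\gamma^{3t}/(3t+1)$. Since $\gamma^{8\log m}\le m^8$, there is an absolute constant $c_1>0$ such that

$$q^*:=\min\Bigl\{\frac n{40t},\ \frac1{48}\binom{3t}{t}\Bigr\}\ \ge\ \frac{c_1\mu}{m^9}.$$

If $q^*<m$, then $c_1\mu/m^{10}<1$, and Example 1.1 again suffices.

Otherwise apply Theorem 5.1 with $q=\lfloor q^*\rfloor\ge m$. The matrix has at most $m$ rows and at most $n$ columns. Its facet has $\log k\ge2q\ge q^*$. By Corollary 5.2, its rank is at least

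$$\lfloor q/m\rfloor\ge\frac{q^*}{2m}\ge\frac{c_1\mu}{2m^{10}}.\qquad∎$$
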